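# How Often the Optimal Policy Departs From the Greedy Policy in a Structured Multiarmed Bandit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mersereau, Rusmevichientong, and Tsitsiklis studied a discounted bandit with finitely many arms whose mean rewards are nonconstant affine functions of one unknown scalar. They showed that an optimal policy makes finitely many non-greedy decisions. We determine how far this conclusion can be strengthened. For priors with bounded density and finite variance, and errors with finite variance, the number $N$ of non-greedy decisions satisfies $\Pr(N>n)=O(1/n)$. If the errors have finite fourth moments, the time $L$ of the last one satisfies $\Pr(L\ge t)=O(1/\sqrt t)$. Both rates are exact in every normal model in which each arm can be strictly best and the signal-to-noise ratios are not all equal. In particular, $N$ then has infinite mean. The proof gives the leading term of the optimal switching points in closed form. For a standard normal prior and errors, slopes between 1 and 2 in magnitude, and $m\le T$ arms, the worst-case expected number of non-greedy decisions in $T$ periods is of order $\log T+\sqrt{m\log T}$. We also find the best constant in the known sufficient condition for a greedy decision to be optimal.**

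***Index Terms*—Greedy policy, multiarmed bandit, optimal experimentation, Wiener–Hopf factorization.**

## I. Introduction

A decision-maker experiments when she passes over the arm that currently looks best in order to learn something. When all arms carry information about the same unknown quantity, she learns whatever she does, and one expects experiments to be rare. Mersereau, Rusmevichientong, and Tsitsiklis [1] confirmed this by proving that an optimal discounted policy eventually stops experimenting. We ask how many experiments it makes, where and how late it makes them, and whether their count depends on the number of arms.

We use the model of [1]. There are $m\ge2$ arms, and in period $t$ arm $\ell$ pays
$$X_\ell^t=r_\ell(Z)+E_\ell^t,\qquad r_\ell(z)=\eta_\ell+u_\ell z .$$
The coefficients are known, and the scalar $Z$ has a known prior. The variable $Z$ and all the errors are mutually independent, and the law of $E_\ell^t$ depends only on $\ell$. Rewards are discounted by a factor $\beta\in(0,1)$. A policy is *optimal* if it maximizes the expected remaining discounted reward after every history.

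Let $J_t$ be the arm played in period $t$. Write $\mathsf E_t$ for expectation given the first $t$ periods, and put $Y_t=\mathsf E_tZ$ and $g=\max_\ell r_\ell$. Arm $j$ is *greedy* at $y$ if $r_j(y)=g(y)$. A policy makes a *departure* at time $t\ge0$ if $J_{t+1}$ is not greedy at $Y_t$. We study three quantities:

- $N$, the total number of departures;
- $N_T$, the number of departures at times $t<T$;
- $L$, the time of the last departure (zero if there is none).

### A. Related Literature

The closest results are Theorems 2.2 and 2.3 of [1]. The first excludes a departure when the lead of the greedy arm exceeds $\beta\max_\ell|u_\ell|/(1-\beta)$ times the posterior standard deviation. The second concludes that $N<\infty$ almost surely, without a rate.

For general decision problems, Rosenberg, Solan, and Vieille [2] give a tight bound on the expected total *cost* of the departures of an optimal policy. Our Lemma 2.3 is a form of their bound, and rests on the same comparison as [1, Theorem 2.2]. Since a departure can be arbitrarily cheap, a bound on cost does not by itself bound the count.

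Later work on structured bandits includes conditions for bounded regret [3], [4] and a characterization of the finite reward structures in which the greedy policy succeeds [5]. These results compare a policy with the best arm, whereas we compare greedy decisions with Bayes-optimal ones. For regression models with two unknown parameters, Kaji, Kandori, and Yamamoto [6] show that discounted optimal policies fail to learn completely at regular parameters. Thus the scalar assumption matters even for the qualitative results of [1].

We borrow several classical tools. Theorem 2.1 uses Scarf's moment bound [7]. Counting visits through increments of a convex function is a discrete version of Tanaka's formula. Lemma 3.5 uses Spitzer's factorization [8], which has a long history in optimal stopping [9] and in the study of walks whose step law changes at a threshold [10]. Its positivity argument adapts the integral equation for infinitely divisible densities [11].

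### B. Contributions and Organization

Section II treats general distributions. Theorem 2.1 identifies the best constant in [1, Theorem 2.2], which grows as $(1-\beta)^{-1/2}$ instead of $(1-\beta)^{-1}$. Theorem 2.2 bounds the tails of $N$ and $L$ under moment conditions and a condition implied by a bounded prior density.

Section III treats normal distributions. There, the criterion of [1] leaves an interval of width of order $t^{-1/2}$ undecided around each kink of $g$, and yields only $\mathsf EN_T=O(\sqrt T)$. Theorem 3.1 confines departures to intervals of width $O(1/t)$ and gives their endpoints to leading order at kinks where exactly two arms meet. Theorem 3.2 shows that the tail bounds are exact if two such arms have different signal-to-noise ratios. Theorem 3.3 finds the worst-case dependence on $m$ for standard normal distributions and slopes between 1 and 2 in magnitude. Unlike the risk bounds of [1], the number of departures cannot be bounded by $O(\log T)$ uniformly in $m$.

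## II. General Priors and Errors

The following assumption, which is that of [1, Section II], holds throughout.

*Assumption 2.1:* The variable $Z$ is continuous and has finite variance. The errors have mean zero and finite variances $\gamma_\ell^2$. The slopes $u_\ell$ are nonzero and distinct.

Let $\mathcal K$ be the set of kinks of $g$, let $\rho_q$ be the jump of $g'$ at $q\in\mathcal K$, and let $d(y)$ be the distance from $y$ to $\mathcal K$. Put
$$U=\max_\ell u_\ell-\min_\ell u_\ell,\qquad w=\min_{j\ne\ell}|u_j-u_\ell| .$$
Then $\rho_q\ge w$, $\sum_q\rho_q=U$, and
$$g(y)=\text{an affine function}+\tfrac12\sum_{q\in\mathcal K}\rho_q|y-q|. \tag{1}$$
Let $\Delta(y)$ be the difference between the largest and second largest of the numbers $r_\ell(y)$.

*Theorem 2.1 (Best Constant):* Let
$$\delta^*=\frac{\beta U}{2\sqrt{1-\beta}} .$$
An optimal policy makes no departure at time $t$ if $\Delta(Y_t)>\delta^*\sqrt{\mathsf E_t(Z-Y_t)^2}$.

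Conversely, fix any $\beta$, any distinct nonzero slopes, and any $\delta\in(0,\delta^*)$. There are intercepts and distributions satisfying Assumption 2.1 such that $\Delta(Y_0)>\delta\sqrt{\mathsf{Var}\,Z}$, but every policy that starts with the greedy arm is suboptimal.

*Theorem 2.2 (Tail Bounds):* Suppose that for some $A<\infty$,
$$\Pr(d(Z)\le r)\le Ar\quad\text{for all }r>0, \tag{2}$$
as is the case if $Z$ has a bounded density. There is a constant $C$ such that every optimal policy has the following properties.

a) $\Pr(N>n)\le C/n$ for $n\ge1$. Consequently, $\mathsf EN_T=O(\log T)$.

b) If the errors have finite fourth moments, then $\Pr(L\ge t)\le C/\sqrt t$ for $t\ge1$.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\beta$ and, unless stated otherwise, on the instance.

### A. The Cost of a Departure

If $j$ is greedy at $y$, then $g=r_j$ on $[y-d(y),y+d(y)]$. Comparing $r_\ell$ with $r_j$ at the two endpoints gives
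$$g(y)-r_\ell(y)\ge|u_\ell-u_j|\,d(y). \tag{3}$$
Define
$$R_t=\mathsf E_tg(Z)-g(Y_t),\qquad \Lambda_t=\sum_{k\ge1}\beta^k\big(\mathsf E_tg(Y_{t+k})-g(Y_t)\big).$$
By Jensen's inequality, $\mathsf E_tg(Y_s)$ is nondecreasing in $s\ge t$ and is at most $\mathsf E_tg(Z)$.

*Lemma 2.3:* Under an optimal policy,
$$g(Y_t)-r_{J_{t+1}}(Y_t)\le\Lambda_t\le\frac{\beta R_t}{1-\beta},\qquad \mathsf E_t\sum_{s\ge t}\Lambda_s\le\frac{\beta R_t}{(1-\beta)^2}.$$
In particular, $d(Y_t)\le\Lambda_t/w$ at every departure.

*Proof:* Playing the currently greedy arm forever earns $g(Y_t)/(1-\beta)$. The optimal policy earns at least this much, and at most $r_{J_{t+1}}(Y_t)+\sum_{k\ge1}\beta^k\mathsf E_tg(Y_{t+k})$. This gives the first inequality, and the monotonicity noted above gives the second. For the third, telescoping shows that $\sum_{s\ge t}\mathsf E_t[g(Y_{s+k})-g(Y_s)]\le kR_t$. Multiply by $\beta^k$ and sum over $k$. The last claim follows from (3). ∎

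### B. The Best Constant: Proof of Theorem 2.1

Let $j$ be greedy at $Y_t$. Write $\Delta=\Delta(Y_t)$, $\xi=Z-Y_t$, $U_+=\max_\ell u_\ell-u_j$, and $U_-=U-U_+$. Then
$$g(Z)-r_j(Z)\le(U_+\xi-\Delta)^++(-U_-\xi-\Delta)^+ .$$
Since $\mathsf E_t\xi=0$, the Cauchy–Schwarz inequality gives
$$\mathsf E_t(\pm a\xi-\Delta)^+=\tfrac12\big(\mathsf E_t|\pm a\xi-\Delta|-\Delta\big)\le h(a):=\tfrac12\Big(\sqrt{a^2\mathsf E_t\xi^2+\Delta^2}-\Delta\Big).$$
The function $h$ is convex and $h(0)=0$, so $R_t\le h(U_+)+h(U_-)\le h(U)$. By Lemma 2.3, a departure requires $\Delta\le\beta h(U)/(1-\beta)$. This is equivalent to $4(1-\beta)\Delta^2\le\beta^2U^2\mathsf E_t\xi^2$, which proves the first claim.

For the converse, number the arms by increasing slope and fix $\Delta\in(\delta,\delta^*)$. Take $\eta_1=0$, $\eta_m=-\Delta$, and $\eta_\ell=-2\Delta$ for the other arms. Then $g-r_1=(Uz-\Delta)^+$.

The mean-zero law on the two points $(\Delta\pm\sqrt{U^2+\Delta^2})/U$ has variance one and gives $R_0=h(U)$. Because $\Delta<\delta^*$,
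$$\Pi:=\frac{\beta R_0}{1-\beta}-\Delta>0 .$$
Convolve this law with a centered normal law of small variance. Then $Z$ is continuous, and we still have $\Pi>0$ and $\Delta>\delta\sqrt{\mathsf{Var}\,Z}$.

Let arm 1 have normal errors of variance $\gamma_1^2$, and let the other arms have no errors. Measure all rewards relative to $r_1(Z)$. Playing arm $m$ once and the best arm thereafter earns $\Pi$.

Now consider a policy that plays arm 1 in exactly the first $\tau\ge1$ periods before first using another arm. Let $\mathcal G_k$ be generated by $X_1^1,\dots,X_1^k$. The policy earns at most $\mathsf E[\beta^\tau\Pi_\tau;\tau<\infty]$, where
$$\Pi_k=\max_{\ell\ne1}(r_\ell-r_1)(\mathsf E[Z|\mathcal G_k])+\frac\beta{1-\beta}\mathsf E[(g-r_1)(Z)|\mathcal G_k].$$
As $\gamma_1\to\infty$, the joint law of $Z$ and $(X_1^1,\dots,X_1^k)/\gamma_1$ tends in total variation to a product law. Hence $\mathsf E[f(Z)|\mathcal G_k]\to\mathsf Ef(Z)$ in $L^1$ for bounded $f$, and by truncation for integrable $f$. Thus $\mathsf E|\Pi_k-\Pi|\to0$ for each $k$, and these quantities are uniformly bounded. The policy earns at most $\beta\Pi+\sum_k\beta^k\mathsf E|\Pi_k-\Pi|$, which is less than $\Pi$ for large $\gamma_1$. ∎

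### C. Tail Bounds: Proof of Theorem 2.2

A cheap departure can occur only near a kink. We show that the posterior mean must move, so that even a cheap departure makes a definite contribution to $\sum_s\Lambda_s$. Let $a_t=\mathsf E_t|Z-Y_t|$ and $\bar\gamma=\max\{1,\max_\ell\gamma_\ell/|u_\ell|\}$.

*Lemma 2.4:* Under any policy,
$$\mathsf E_t|Y_{t+1}-Y_t|\ge\frac{a_t^2}{4(a_t+\bar\gamma)}.$$

*Proof:* Condition on the first $t$ periods. The next reward reveals $\xi+e$, where $\xi=Z-Y_t$ and $e$ is independent of $\xi$ with $\mathsf Ee^2\le\bar\gamma^2$. Let $\psi$ be the projection of the line onto $[-3\bar\gamma,3\bar\gamma]$, and put $f(x)=\mathsf E\psi(x+e)$. The function $f$ is nondecreasing. By Chebyshev's inequality, its slope on $[-\bar\gamma,\bar\gamma]$ is at least $3/4$. Therefore
$$\begin{aligned}3\bar\gamma\,\mathsf E_t|Y_{t+1}-Y_t|&\ge\mathsf E_t[(Y_{t+1}-Y_t)\psi(\xi+e)]=\mathsf E_t[\xi\,\psi(\xi+e)]\\&=\mathsf E_t[\xi(f(\xi)-f(0))]\ge\tfrac34\mathsf E_t[|\xi|\min(|\xi|,\bar\gamma)]\\&\ge\tfrac34\bar\gamma\,\mathsf E_t\frac{\xi^2}{|\xi|+\bar\gamma}.\end{aligned}$$
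Apply Jensen's inequality to the convex function $x^2/(x+\bar\gamma)$. ∎

*Proof of part a):* Put $D_t=d(Y_t)+a_t$. Since $d$ is 1-Lipschitz, and by (1),
$$\mathsf E_td(Z)\le D_t,\qquad R_t\le UD_t/2. \tag{4}$$
Suppose that $t$ is a departure, and let $q$ be a kink nearest to $Y_t$. Keeping only the term $k=1$ of $\Lambda_t$, and only the term $q$ of (1), we obtain
$$\Lambda_t\ge\frac{\beta w}2\big(\mathsf E_t|Y_{t+1}-q|-|Y_t-q|\big)\ge\frac{\beta w}2\big(\mathsf E_t|Y_{t+1}-Y_t|-2d(Y_t)\big).$$
Since $d(Y_t)\le\Lambda_t/w$, Lemma 2.4 gives $\min(a_t,1)^2\le C\Lambda_t$. Also $\min(d(Y_t),1)^2\le\Lambda_t/w$. Hence
$$\Lambda_t\ge c\min(D_t,1)^2\quad\text{at every departure.} \tag{5}$$

Let $N^{(0)}$ count the departures with $D_t>1/2$. By (5) and Lemma 2.3, $\mathsf EN^{(0)}\le C$. For $i\ge1$, let $N^{(i)}$ count the departures with $2^{-i-1}<D_t\le2^{-i}$, and let $\tau_i$ be the first time that $D_t\le2^{-i}$.

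On $\{\tau_i<\infty\}$, (4) and Markov's inequality show that the posterior at time $\tau_i$ gives probability at least $1/2$ to $\{d(Z)\le2^{1-i}\}$. By (2),
$$\Pr(\tau_i<\infty)\le4A2^{-i}. \tag{6}$$

Consider any time $t$ with $D_t\le2^{-i}$. By (5), Lemma 2.3, and (4), the conditional expected contribution to $N^{(i)}$ from times $s\ge t$ is at most
$$C4^i\,\mathsf E_t\sum_{s\ge t}\Lambda_s\le C4^iR_t\le C2^i .$$
Applying this at $\tau_i$ and using (6) gives $\mathsf EN^{(i)}\le C$. Applying it at each counted departure, after expanding the square, gives
$$\mathsf E\big[(N^{(i)})^2\big]\le2\cdot C2^i\,\mathsf EN^{(i)}\le C2^i .$$

Choose $k$ with $2^k\le n<2^{k+1}$. By Minkowski's inequality, $\sum_{i=1}^kN^{(i)}$ has second moment at most $Cn$. Therefore
$$\Pr(N>n)\le\Pr(\tau_{k+1}<\infty)+\Pr\Big(N^{(0)}>\frac n2\Big)+\Pr\Big(\sum_{i=1}^kN^{(i)}>\frac n2\Big)\le\frac Cn .$$
The bound on $\mathsf EN_T$ follows from $N_T\le\min(N,T)$. ∎

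*Proof of part b):* At a departure $s$, with $q$ a kink nearest to $Y_s$, (1) and Lemma 2.3 give
$$\mathsf E_sd(Z)\le\mathsf E_s|Z-q|\le d(Y_s)+2R_s/w\le CR_s .$$
Let $\tau$ be the first departure at or after $t$. The argument for (6) shows that
$$\Pr(\tau<\infty,\ R_\tau\le t^{-1/2})\le C/\sqrt t .$$

For the remaining case we use the estimator $\hat Y=t^{-1}\sum_{s=1}^t(X^s_{J_s}-\eta_{J_s})/u_{J_s}$ of [1]. Let $j$ be greedy at $\hat Y$, and put $\zeta=g(Z)-r_j(Z)$. For $s\ge t$ we have $R_s\le\mathsf E_s\zeta$. Consequently,
$$\Pr(\tau<\infty,\ R_\tau>t^{-1/2})\le t\,\mathsf E\zeta^2 .$$

Now $\zeta\le U|\hat Y-Z|$, and $\zeta=0$ if $|\hat Y-Z|<d(Z)$. Given $Z$, the variable $t(\hat Y-Z)$ is a sum of martingale differences with bounded fourth moments. Burkholder's inequality gives $\mathsf E[(\hat Y-Z)^4|Z]\le C/t^2$. Thus
$$t\,\mathsf E\zeta^2\le C\,\mathsf E\min\Big\{1,\frac1{t\,d(Z)^2}\Big\}\le C\int_0^1\frac{A}{\sqrt{tx}}\,dx\le\frac C{\sqrt t}.$$
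Adding the two cases completes the proof. ∎

## III. Normal Priors and Errors

In this section $Z$ is normal with mean $\mu_0$ and variance $1/\theta_0$, and the errors are normal with $\gamma_\ell>0$. Let $I_\ell=u_\ell^2/\gamma_\ell^2$ be the signal-to-noise ratio of arm $\ell$, and let $\underline I$ and $\bar I$ be positive lower and upper bounds on these ratios.

The state is the pair $(y,\theta)$ of posterior mean and precision. With $W$ denoting a standard normal variable, arm $\ell$ moves the state to
$$(y+\sigma_\ell(\theta)W,\ \theta+I_\ell),\qquad\sigma_\ell(\theta)^2=\frac1\theta-\frac1{\theta+I_\ell}.$$
We call a kink *simple* if exactly two arms are greedy there. We label these arms $-$ and $+$, with $u_-<u_+$.

*Theorem 3.1 (Switching Points):* There is a constant $C$ such that an optimal policy departs only in states with $d(y)\le C/\theta$. Let $q$ be a simple kink, and set
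$$b=\big(\sqrt{I_-}-\sqrt{I_+}\big)\sum_{n\ge1}\frac{\beta^n}{\sqrt{2\pi n}}. \tag{7}$$
Fix $M<\infty$ and $\epsilon>0$. For all sufficiently large $\theta$ and all $|x|\le M$, the unique optimal arm in state $(q+x/\theta,\theta)$ is $+$ if $x\ge b+\epsilon$, and is $-$ if $x\le b-\epsilon$.

*Theorem 3.2 (Tightness of the Tail Bounds):* Suppose that $I_+\ne I_-$ at some simple kink. There is $c>0$ such that, for every optimal policy and all sufficiently large $n$, $t$, and $T$,
$$\Pr(N>n)\ge\frac cn,\qquad\Pr(L\ge t)\ge\frac c{\sqrt t},\qquad\mathsf EN_T\ge c\log T .$$

Suppose that every arm is strictly best for some value of $Z$. Then all kinks are simple, and Theorem 3.2 yields a dichotomy. If the $I_\ell$ are all equal, the choice of arm does not affect the law of the next state, so $N=0$. Otherwise two neighboring arms have different ratios, and $\mathsf EN=\infty$.

The pricing example of [1], with normal distributions, a positive intercept, and at least two positive prices, falls in the second case. There $I_\ell$ is proportional to the square of the price.

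To study the dependence on $m$, let $\mathcal C_m$ be the class of instances with at most $m$ arms in which $Z$ and all errors are standard normal and $1\le|u_\ell|\le2$.

*Theorem 3.3 (Dependence on the Number of Arms):* There are constants $c$, $C$, and $T_0$, depending only on $\beta$, with the following property for $T\ge T_0$ and $2\le m\le T$. For every instance in $\mathcal C_m$, every optimal policy satisfies
$$\mathsf EN_T\le C\big(\log T+\sqrt{m\log T}\big).$$
For some instance in $\mathcal C_m$, which may depend on $T$, every optimal policy satisfies
$$\mathsf EN_T\ge c\big(\log T+\sqrt{m\log T}\big).$$

### A. The Value Function and the Posterior Mean

Let $V(y,\theta)$ be the optimal value, with the first reward undiscounted. Put
$$K_\ell=\mathsf EV(y+\sigma_\ell(\theta)W,\theta+I_\ell),\qquad Q_\ell=r_\ell(y)+\beta K_\ell .$$
Bellman's equation is $V=\max_\ell Q_\ell$, and an optimal policy selects a maximizer.

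Every step of the posterior mean from precision $\theta$ onward has variance at most $\bar I/\theta^2$. Since $g$ is convex, induction shows that under any policy the expectation of $g$ after $k$ steps is at most $\mathsf Eg(y+\sqrt{k\bar I}\,W/\theta)$. By (1),
$$\mathsf Eg(y+sW)-g(y)=\sum_q\rho_q\,\mathsf E(sW-|y-q|)^+\le\sum_q\rho_q\,s\,e^{-(y-q)^2/2s^2}.$$
Let $c_0=\frac12\sqrt{\log(1/\beta)/\bar I}$, and define
$$\Gamma_\theta(y)=\frac1\theta\sum_q\rho_q\,e^{-c_0\theta|y-q|}.$$
The arithmetic–geometric mean inequality gives $\beta^{k/2}e^{-x^2/(8k\bar I)}\le e^{-c_0|x|}$. Therefore
$$\sum_{k\ge1}\beta^k\Big[\mathsf Eg\big(y+2\sqrt{k\bar I}\,W/\theta\big)-g(y)\Big]\le C\,\Gamma_\theta(y), \tag{8}$$
where $C$ depends only on $\beta$ and $\bar I$. The factor 2 is included for later use. In particular,
$$0\le V(y,\theta)-\frac{g(y)}{1-\beta}\le C\,\Gamma_\theta(y),\qquad\Lambda_t\le C\,\Gamma_{\theta_t}(Y_t). \tag{9}$$

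The next lemma converts lengths of sets into expected numbers of visits. It is proved in Appendix A.

*Lemma 3.4:* Let $H=\lceil2\bar I/\underline I\rceil$, and let $p_s$ be the density of $Y_s$ under an arbitrary policy. For every integer $t\ge1$,
$$\sum_{t<s\le Ht}p_s(y)\le Ct\quad\text{for all }y .$$
The same sum is at least $ct$ for all $y$ in any given bounded set. The constants depend only on the prior, $\underline I$, $\bar I$, and that set.

### B. Switching Points: Proof of Theorem 3.1

The first claim follows from Lemma 2.3 and (9), because $\Gamma_\theta\le U/\theta$.

On the scale $x=\theta(y-q)$, the posterior mean is approximately a random walk whose step variance is chosen by the decision-maker. Write $P_\ell f(x)=\mathsf Ef(x+\sqrt{I_\ell}\,W)$. Appendix B solves the resulting control problem exactly.

*Lemma 3.5:* There is a Lipschitz function $v$ such that
$$v(x)=\max\{x+\beta P_+v(x),\ \beta P_-v(x)\}.$$
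The continuous function $\Phi(x)=x+\beta P_+v(x)-\beta P_-v(x)$ is positive for $x>b$ and negative for $x<b$.

Subtract $r_-$ from the mean reward of every arm, leaving the state transitions unchanged. This changes the value of every policy by the same amount. Arm $-$ now pays zero, and arm $+$ pays $\rho_qx/\theta$. Let
$$\tilde V(y,\theta)=\frac{\rho_q}\theta\,v(\theta(y-q)).$$
Since $v$ is Lipschitz and $(\theta+I_\ell)\sigma_\ell(\theta)=\sqrt{I_\ell}+O(1/\theta)$, we have, for $\theta\ge\theta_0$,
$$\mathsf E\tilde V(y+\sigma_\ell(\theta)W,\theta+I_\ell)=\frac{\rho_q}\theta P_\ell v(x)+O\Big(\frac{1+|x|}{\theta^2}\Big). \tag{10}$$
Any arm $\ell$ other than $\pm$ is strictly inferior at $q$, so
$$\frac\theta{\rho_q}(r_\ell-r_-)(y)+\beta P_\ell v(x)-v(x)\le-c\theta+C(1+|x|)\le\frac{C(1+x^2)}\theta. \tag{11}$$

By Lemma 3.5, (10), and (11), the function $\tilde V$ satisfies Bellman's equation with error at most $Ce(y,\theta)$, where $e(y,\theta)=\theta^{-2}+(y-q)^2$. Under any policy, the expectation of $e$ after $k$ steps is at most $e(y,\theta)+k\bar I/\theta^2$. Both $V$ and $\tilde V$ grow at most linearly in $y$, uniformly in $\theta\ge\theta_0$. Iterating Bellman's equation therefore gives
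$$|V-\tilde V|\le C\sum_{k\ge0}\beta^k\big(e+k\bar I/\theta^2\big)\le Ce .$$

Combining this with (10), we obtain, uniformly for $|x|\le M$,
$$\theta(Q_+-Q_-)/\rho_q=\Phi(x)+O(1/\theta).$$
The first inequality in (11) excludes all other arms for large $\theta$. The theorem now follows from the sign and continuity of $\Phi$. ∎

### C. Lower Bounds: Proof of Theorem 3.2

Suppose that $b<0$. The case $b>0$ is symmetric. Let $M_t$ count the departures in $(t,Ht]$. In this window the precision lies between two constant multiples of $t$.

By Theorem 3.1, there is $c_1>0$ such that, for large $t$, an optimal policy plays $+$ whenever the posterior mean lies in $(q-c_1/t,q)$ during the window. The greedy arm there is $-$. Lemma 3.4 gives
$$\mathsf EM_t\ge c_2>0 .$$
Summing over $t=H^i$ proves that $\mathsf EN_T\ge c\log T$.

At a departure $s$ in the window, $Y_s$ is within $C/t$ of a kink, and the next step has standard deviation of order $1/t$. Hence $\mathsf E_sg(Y_{s+1})-g(Y_s)\ge c/t$. The conditional expected sum of these increments from time $s$ onward is at most $R_s\le C/\sqrt t$. So the conditional expected number of departures remaining in the window is at most $C\sqrt t$. Expanding the square gives
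$$\mathsf EM_t^2\le C\sqrt t\,\mathsf EM_t .$$

By Theorem 2.2(b), $\Pr(M_t>0)\le C/\sqrt t$. For a small fixed $\epsilon>0$, it follows that $\mathsf E[M_t;M_t\le\epsilon\sqrt t]\le c_2/2$. The Cauchy–Schwarz inequality now yields
$$\Pr(M_t>\epsilon\sqrt t)\ge\frac{(\mathsf EM_t/2)^2}{\mathsf EM_t^2}\ge\frac c{\sqrt t}.$$
This event implies both $L\ge t$ and $N>\epsilon\sqrt t$. Taking $t=\lceil(n/\epsilon)^2\rceil$ completes the proof. ∎

### D. Many Arms: Proof of Theorem 3.3

Here $\theta_0=1$, $\underline I=1$, $\bar I=4$, $H=8$, and $U\le4$. All constants depend only on $\beta$. We need to compare the continuation values of arms that may be almost identical. The following lemma is proved in Appendix C.

*Lemma 3.6:* Consider an instance in $\mathcal C_m$, a state with $\theta\ge1$, and arms with $I_\ell=I_j+\epsilon$, where $\epsilon\ge0$. Put
$$\chi(s)=\mathsf EV(y+sW,\theta+I_j)-V(y,\theta+I_j).$$
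Then $V$ is convex in $y$, so that $\chi\ge0$, and
$$c\,\epsilon\,\chi(\sigma_j(\theta))-\frac{C\epsilon}\theta\Gamma_\theta(y)\ \le\ K_\ell-K_j\ \le\ C\epsilon\,\Gamma_\theta(y).$$

*Upper bound:* Lemma 3.6 gives $|K_\ell-K_j|\le C|u_\ell-u_j|\Gamma_\theta(y)$ for any two arms. If $j$ is greedy and an optimal policy plays $\ell\ne j$, then (3) implies
$$|u_\ell-u_j|\,d(y)\le\beta(K_\ell-K_j)\le C|u_\ell-u_j|\,\Gamma_\theta(y).$$
The function $\Gamma_\theta$ decreases in $\theta$. So every departure after time $t$ occurs in
$$\Omega_t=\{y:d(y)\le C\,\Gamma_t(y)\}.$$
Writing $|\cdot|$ for length, Lemma 3.4 gives
$$\mathsf EN_T\le2+C\sum_{t=8^i<T}t\,|\Omega_t| . \tag{12}$$

We use three immediate properties of $\Gamma_t$:
$$\Gamma_t\le4/t,\qquad\Gamma_t(y)\le e^{c_0t|y-y'|}\Gamma_t(y'),\qquad\int\Gamma_t\le C/t^2 .$$
Cut the line at the kinks and at the midpoints between consecutive kinks. This produces at most $2m$ intervals. Each such interval $F$ has a kink $q_F$ as an endpoint, and $d(y)=|y-q_F|$ on $F$. The first two properties give $|\Omega_t\cap F|\le C\,\Gamma_t(q_F)$.

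Fix $\alpha\in(0,1]$, and split the pairs $(F,t)$ into two groups.

1) If $t|F|\le\alpha$, use $t|\Omega_t\cap F|\le t|F|$. For each $F$, these terms form a geometric series with sum at most $2\alpha$.

2) If $t|F|>\alpha$, the second property gives $\Gamma_t(q_F)\le C(t/\alpha)\int_F\Gamma_t$. For each $t$, the terms $t|\Omega_t\cap F|$ in this group therefore sum to at most $C/\alpha$.

Thus (12) is at most $C(m\alpha+\alpha^{-1}\log T)$. Taking $\alpha=\min\{1,\sqrt{(\log T)/m}\}$ proves the upper bound.

*Lower bound:* Let $\mathcal T$ be the set of powers $t$ of 8 with $T^{2/3}\le t<T/8$. Its cardinality $n$ is of order $\log T$. If $m<3n$, apply Theorem 3.2 to a fixed two-arm instance with slopes 1 and 2.

Otherwise, let $k=\lfloor\sqrt{m/(3n)}\rfloor$, so that $1\le k\le\sqrt T$. Construct a convex piecewise linear function $g$ with initial slope 1 and two kinds of kinks:

- *major* kinks at $q_i=i/k$, for $0\le i<k$, each with jump $1/(2k)$;
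- *minor* kinks at $q_i+(1+r/k)/t$, for $0\le i<k$, $1\le r\le k$, and $t\in\mathcal T$, each with jump $1/(2k^2n)$.

The major kinks make information valuable, and the minor kinks supply many places where a little more of it is cheap.

For large $T$, these points are distinct, and those with index $i$ lie in $[q_i,q_i+1/k)$ and have total jump $1/k$. The final slope is 2. Take the linear pieces of $g$ as the arms. There are $1+k+k^2n\le m$ of them.

Fix $t\in\mathcal T$, a precision $\theta$ reached during $(t,8t]$, and an arm $j$. Both $\theta$ and $\theta'=\theta+I_j$ are of order $t$. Since $t\ge k$, summing over the groups of kinks gives $\Gamma_{\theta'}(q_i)\le C/(kt)$. By (9), for a sufficiently large constant $a$,
$$V(q_i+a/t,\theta')+V(q_i-a/t,\theta')-2V(q_i,\theta')\ge\frac a{2kt}-\frac C{kt}\ge\frac1{kt}.$$
Hence the second derivative $V''$ of $V(\cdot,\theta')$, viewed as a measure, gives mass at least $1/(ak)$ to $[q_i-a/t,q_i+a/t]$. For $y\in[q_i,q_i+2/t]$, it follows that
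$$\chi(\sigma_j(\theta))=\int\mathsf E\big(\sigma_j(\theta)W-|y-z|\big)^+\,V''(dz)\ge\frac c{kt}. \tag{13}$$

Let $p$ be a minor kink belonging to this $t$, and let $j$ and $\ell$ be the arms to its left and right. Arm $j$ is the only greedy arm on $(p-1/(kt),p)$. We have $I_\ell-I_j\ge u_\ell-u_j$, $\Gamma_\theta/\theta\le C/t^2$, and $k/t\le T^{-1/6}$. For large $T$, Lemma 3.6 and (13) therefore give, on this interval,
$$Q_\ell-Q_j\ge(u_\ell-u_j)\Big[\frac{c_3}{kt}-(p-y)\Big],$$
with a constant $c_3\in(0,1)$.

So every visit to $(p-c_3/(kt),p)$ during $(t,8t]$ is a departure. There are $k^2$ such intervals. They are disjoint, lie in $[0,1]$, and have total length $c_3k/t$. By Lemma 3.4, the window contains at least $ck$ departures in expectation. The $n$ windows are disjoint, so
$$\mathsf EN_T\ge ckn\ge c\sqrt{m\log T}.$$
Since $m\ge3n$, this also dominates a constant multiple of $\log T$. ∎

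## IV. Discussion and Future Research

For general distributions, the almost sure finiteness proved in [1] improves to a $1/n$ tail bound under condition (2). The normal examples show that it does not improve to a finite mean, even with two arms. In those examples, the optimal policy extends the region of the more informative arm by an amount proportional to the posterior variance. The posterior mean visits the added interval a constant expected number of times in each window $(t,Ht]$, so the expected count diverges.

Our upper bounds in Theorem 2.2 need no smoothness of the errors, but the matching lower bounds and the formula (7) use normality. It would be useful to know which other error distributions give an infinite mean. The exact constants in the two tails also remain open.

## Appendix A: Proof of Lemma 3.4

The increments of $Y_s$ are conditionally normal, with variances determined by the past. We may therefore realize the process as $Y_s=\mu_0+B(S_s)$, where $B$ is a Brownian motion and $S_s=1/\theta_0-1/\theta_s$ is a stopping time. This time lies between
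$$\underline S_s=\frac1{\theta_0}-\frac1{\theta_0+s\underline I}\qquad\text{and}\qquad\bar S_s=\frac1{\theta_0}-\frac1{\theta_0+s\bar I}.$$

Let $\varphi_\sigma$ be the centered normal density with standard deviation $\sigma$. For a convex Lipschitz function $f$, put $\Psi(a)=\mathsf Ef(\mu_0+B(a))$. Then $\Psi'(a)=\frac12\int\varphi_{\sqrt a}(z-\mu_0)f''(dz)$, and optional stopping gives
$$\Psi(\underline S_{Ht})-\Psi(\bar S_t)\le\mathsf Ef(Y_{Ht})-\mathsf Ef(Y_t)\le\Psi(\bar S_{Ht})-\Psi(\underline S_t). \tag{14}$$
All four arguments lie in $[\underline S_1,1/\theta_0]$. Moreover, $\underline S_{Ht}-\bar S_t\ge c/t$ and $\bar S_{Ht}-\underline S_t\le C/t$.

For $t\le s<Ht$, the standard deviation $\sigma$ of the next step lies in $[c/t,C/t]$, and $p_{s+1}(y)=\mathsf E\varphi_\sigma(y-Y_s)$.

For the lower bound, take $f(z)=|z-y|$. For $y$ in a bounded set, the left side of (14) is at least $c/t$. Also,
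$$\mathsf E_sf(Y_{s+1})-f(Y_s)=2\,\mathsf E_s(\sigma W-|y-Y_s|)^+\le2\sigma^2\varphi_\sigma(y-Y_s).$$
Taking expectations and summing over $s$ gives the claim.

For the upper bound, take $f''(z)=te^{-t|z-y|}$. The right side of (14) is at most $C/t$. Taylor's theorem and $f''(z+h)\ge e^{-t|h|}f''(z)$ give
$$\mathsf E_sf(Y_{s+1})-f(Y_s)\ge ct^{-2}f''(Y_s)\ge ct^{-2}\varphi_\sigma(y-Y_s).$$
Again, take expectations and sum. ∎

## Appendix B: Proof of Lemma 3.5

Let a finite signed measure $\kappa$ with a finite first absolute moment act on Lipschitz functions by $(\kappa f)(x)=\int f(x+y)\,\kappa(dy)$. Composition of these operators is convolution of measures. Exponentials below are convolution exponentials.

Let $\nu_\pm$ be the measures on $(0,\infty)$ with densities
$$\nu_\pm(y)=\sum_{n\ge1}\frac{\beta^n}n\,\varphi_{\sqrt{nI_\pm}}(y),$$
and let $\check\nu_\pm$ be their reflections about zero. The power series of the logarithm gives Spitzer's factorization
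$$1-\beta P_\pm=\exp(-\nu_\pm-\check\nu_\pm).$$

The measure $\kappa=\nu_--\nu_+$ has total mass zero and first moment $b$. Hence $e^\kappa$ has total mass one and first moment $b$. Both $e^\kappa$ and $e^{-\kappa}$ are supported on $[0,\infty)$. Define
$$\omega(x)=(x-b)^+,\qquad v=\exp(\nu_-+\check\nu_+)\,\omega,\qquad F_\pm(r)=\int(r-y)^+e^{\pm\kappa}(dy).$$
The function $v$ is Lipschitz. Using the factorization and the identity $\omega(x)=(x-b)+(b-x)^+$, we find
$$\begin{aligned}(1-\beta P_+)v(x)&=e^\kappa\omega(x)=x+F_+(b-x),\\(1-\beta P_-)v(x)&=e^{-\check\kappa}\omega(x)=F_-(x-b).\end{aligned}$$
In particular, $\Phi(x)=F_-(x-b)-F_+(b-x)$. The functions $F_\pm$ are continuous and vanish on $(-\infty,0]$. Both claims of the lemma will follow once we show that they are positive on $(0,\infty)$.

Fix $y>0$ and put $a=y/\sqrt{I_\pm}$. The function $h(s)=as^{-3/2}\varphi_1(a/\sqrt s)$ is a unimodal probability density on $(0,\infty)$, and $h(n)\le\varphi_1(1)<1/4$ for $n\ge1$. Therefore
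$$y\,\nu_\pm(y)=\sum_{n\ge1}\beta^nh(n)\le\int_0^\infty h+\max_{n\ge1}h(n)<\frac54 .$$
It follows that $|y\,\kappa(y)|<5/4$.

Multiplication by $y$ obeys the product rule for convolutions, so $y\,e^{\pm\kappa}=(\pm y\kappa)*e^{\pm\kappa}$. Writing $r=(r-y)+y$ inside the integral defining $rF_\pm(r)$, we obtain
$$rF_\pm(r)=\int_0^r\big(2\pm y\,\kappa(y)\big)F_\pm(r-y)\,dy .$$
The measure $e^{\pm\kappa}$ has an atom of mass one at zero. Thus $F_\pm(r)/r\to1$ as $r\downarrow0$, and $F_\pm$ is positive near zero. At a first positive zero of $F_\pm$, the left side of the last equation would vanish and the right side would be positive. Hence no such zero exists. ∎

## Appendix C: Proof of Lemma 3.6

For $a\ge0$, let $V^a$ be the optimal value when every step $\sigma_\ell(\cdot)W$ is multiplied by $a$, with arms chosen as functions of the past variables $W$. Thus $V^1=V$. The reward of each such rule is affine in $(y,a)$, so $V^a(y,\theta)$ is convex in $(y,a)$. By (8) and (9), $V^2-V^1\le C\,\Gamma_\theta$.

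Enlarging the step sizes cannot reduce the value. For a finite horizon this follows by backward induction from convexity in $y$, and it passes to the limit. For $\vartheta\ge\theta$ and every arm $i$,
$$\frac\theta{\theta+\epsilon}\,\sigma_i(\vartheta)\le\sigma_i(\vartheta+\epsilon)\le\sigma_i(\vartheta).$$
Hence $V^{\theta/(\theta+\epsilon)}(y,\theta)\le V(y,\theta+\epsilon)\le V(y,\theta)$. Convexity in $a$ now gives
$$0\le V(y,\theta)-V(y,\theta+\epsilon)\le\frac\epsilon\theta\,(V^2-V^1)(y,\theta)\le\frac{C\epsilon}\theta\,\Gamma_\theta(y). \tag{15}$$

Write $\sigma_j=\sigma_j(\theta)$ and $\sigma_\ell=\sigma_\ell(\theta)$. Both are at most $2/\theta$. For $s\le4/\theta$, the definition of $\Gamma_\theta$ gives $\mathsf E\Gamma_\theta(y+sW)\le C\,\Gamma_\theta(y)$. Applying (15) at precision $\theta+I_j$ therefore yields
$$0\le\chi(\sigma_\ell)-\chi(\sigma_j)-(K_\ell-K_j)\le\frac{C\epsilon}\theta\,\Gamma_\theta(y). \tag{16}$$

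The function $\chi$ is convex and nonnegative, with $\chi(0)=0$. Thus
$$\frac{\sigma_\ell-\sigma_j}{\sigma_j}\,\chi(\sigma_j)\le\chi(\sigma_\ell)-\chi(\sigma_j)\le\frac{\sigma_\ell-\sigma_j}{\sigma_\ell}\,\chi(2\sigma_\ell).$$
The derivative of $\log\sigma$ with respect to $I$ is $\theta/(2I(\theta+I))$, which lies in $[1/40,1/2]$. So both fractions in the last display lie between $c\epsilon$ and $C\epsilon$.

Finally, (9) and the term $k=1$ of (8) give
$$\chi(2\sigma_\ell)\le\frac{\mathsf Eg(y+2\sigma_\ell W)-g(y)}{1-\beta}+C\,\mathsf E\Gamma_\theta(y+2\sigma_\ell W)\le C\,\Gamma_\theta(y).$$
Substituting these bounds into (16) proves the lemma. ∎
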